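# Facility Assignment with Fair Cost Sharing: Strategyproofness in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents with private positions on the real line and $m\ge2$ facilities at distinct, known positions. An agent pays her distance to her facility plus an equal share of its building cost. Ma, Xiao, Bai and Cheng showed that deterministic, anonymous, strategyproof mechanisms have an unbounded approximation ratio, using two agents and facilities that move apart. We ask what happens when the facilities stay fixed and the population grows. All asymptotic bounds below are in $n$, with constants depending on the facilities.

Although an agent's effect on the shares at a crowded facility vanishes, the obstruction persists. The best ratio of a deterministic, anonymous, strategyproof mechanism is $\Theta(n)$. For two facilities, the same is true without anonymity, and even for universally strategyproof randomized mechanisms.

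Strategyproofness in expectation removes the obstruction. We give such a mechanism whose ratio is bounded independently of $n$, and a second one whose expected social cost exceeds the optimum by $O(\sqrt n\log n)$. An excess of $\Omega(\log n)$ is unavoidable. Both mechanisms are exactly strategyproof in expectation and use no payments other than the equal shares.

## 1 Introduction

We study the one-dimensional Facility Assignment Game with Fair Cost Sharing of Ma, Xiao, Bai and Cheng [9]. Agents report their positions, and a mechanism sends each of them to one of several given facilities. The users of a facility split its building cost equally, and each also pays her own distance. An agent therefore cares about where the others are sent.

Ma et al. proved that no deterministic, anonymous, strategyproof mechanism has a bounded approximation ratio. Their instances have two agents, so one agent can halve the other's share. For more agents they proposed the rank mechanisms, which put everybody in one facility and thus lose a factor of order $n$.

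In a typical application, however, a few facilities serve many users. When a facility has order $n$ users, one more user changes its shares by $O(1/n^2)$. The agents then hardly interact, and one might expect to be able to send nearly all of them to a nearest facility. This suggests the following question.

> For a fixed set of facilities, does the conflict between strategyproofness and social cost disappear as the population grows?

### 1.1 Contributions

The answer depends on the notion of strategyproofness. Table 1 lists the best approximation ratio and the best *loss*, which is the worst-case excess of the expected social cost over the optimum.

**Table 1.** Bounds for a fixed environment with distinct facility positions. The $O(n)$ upper bounds are attained by a constant mechanism.

| Mechanisms | Facilities | Ratio | Loss |
|---|---|---|---|
| Deterministic, anonymous, strategyproof | $m\ge2$ | $\Theta(n)$ | $\Theta(n)$ |
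| Universally strategyproof | $m=2$ | $\Theta(n)$ | $\Theta(n)$ |
| Strategyproof in expectation | $m\ge2$ | $\Theta(1)$ | $\Omega(\log n)$ and $O(\sqrt n\log n)$ |

For the first two classes, reading the reports gains only a constant factor over ignoring them. The proof rests on a rigidity property: the thresholds at which agents change the load of a facility must occur in a certain order, whichever agents cause the changes.

For the third class, we show that correlation can serve as a small amount of money. A lottery that treats all agents alike with respect to distance can still charge them different expected shares, by choosing whom to leave alone at a facility. We combine this lottery with two assignment rules that need very little money to be truthful. The first gives the constant ratio. The second, a randomly perturbed version of the equilibrium computed in [9], gives the sublinear loss.

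For example, take two facilities of cost $b$ at distance $\Delta$, and $n\ge8$ agents. Every universally strategyproof mechanism has ratio at least $n\Delta/(64b)$, whereas strategyproofness in expectation allows ratio $17+134\Delta/b$.

### 1.2 Related Work

*Cost Sharing.* The closest work is [9], whose mechanism design results concern deterministic mechanisms and belong to approximate mechanism design without money [13]. That paper also computes a pure Nash equilibrium by minimizing Rosenthal's potential [15]. Jackson and Nicolò [7] study strategyproofness when agents care about the number of users of a public good.

With unrestricted payments, a potential minimizer can be made truthful by VCG prices. This is the Potential Mechanism of Dobzinski and Ovadia [2], on which Section 4.3 builds. Our task is to collect those prices through equal shares alone. Our logarithmic lower bound adapts the equal-revenue argument of Dobzinski, Mehta, Roughgarden and Sundararajan [1].

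*Incentives in Large Populations.* Kearns, Pai, Roth and Ullman [8] and Rogers and Roth [14] use differential privacy to obtain *approximately* truthful mediators for large games and congestion games. Nissim, Smorodinsky and Tennenholtz [12] obtain exact truthfulness by running a correcting mechanism with small probability, and we borrow this architecture. Their correction makes a false report strictly costly. Ours uses the reports only to adjust expected shares, and so also handles agents who are indifferent between two distances.

Other earlier ideas that we use are ignoring the reports of randomly chosen agents [4], hiding one agent's contribution in a noisy count [3], offering prices independent of an agent's own report [5], and treating wasted resources as payments [6].

## 2 Preliminaries

An *environment* consists of positions $\ell_1<\dots<\ell_m$, where $m\ge2$, and building costs $b_1,\dots,b_m>0$. We write
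$$D=\ell_m-\ell_1,\qquad g=\min_j(\ell_{j+1}-\ell_j),\qquad B=\sum_jb_j,$$
and $b_{\min},b_{\max}$ for the extreme building costs. The environment is fixed throughout, and hidden constants may depend on it.

For an assignment $\mathbf s\in[m]^n$, the *load* $n_j(\mathbf s)$ is the number of users of facility $j$. Agent $i$ at position $x_i$ has cost
$$c(x_i,\mathbf s)=|x_i-\ell_{s_i}|+\frac{b_{s_i}}{n_{s_i}(\mathbf s)}.$$
The second term is her *share*. The social cost $\mathrm{SC}(\mathbf s)$ is the sum of all costs, and $OPT(\mathbf x)$ is its minimum.

Let $d_i=\min_j|x_i-\ell_j|$. The *detour* of agent $i$ is $|x_i-\ell_{s_i}|-d_i\in[0,D]$, and $\mathrm{DT}(\mathbf s)$ denotes the sum of the detours. Clearly
$$\sum_id_i+b_{\min}\le OPT\le\sum_id_i+B,\qquad \mathrm{SC}(\mathbf s)\le OPT+B+\mathrm{DT}(\mathbf s).\tag{1}$$

A mechanism $f$ maps each reported profile to a possibly random assignment. Its *ratio* is the supremum of $\mathbb E\,\mathrm{SC}/OPT$ over all profiles, and its *loss* is the supremum of $\mathbb E\,\mathrm{SC}-OPT$. By (1), both are $O(n)$ for every mechanism.

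**Definition 1 (strategyproofness).** A mechanism $f$ is *strategyproof in expectation* if, for all $i$, $\mathbf x$ and $x_i'$,
$$\mathbb E\,c(x_i,f(\mathbf x))\le\mathbb E\,c(x_i,f(x_i',\mathbf x_{-i})).$$
A deterministic mechanism with this property is *strategyproof*. A probability distribution over deterministic strategyproof mechanisms is *universally strategyproof*.

As in [9], an *anonymous* deterministic mechanism gives the same facility to agents who report the same position. This is the only consequence of anonymity that we use. Our randomized mechanisms can be made symmetric in distribution, with the same guarantees, by first relabeling the agents at random.

Statements marked with ♣ are proved in the appendix.

## 3 Lower Bounds for Deterministic and Universally Strategyproof Mechanisms

Let $\Delta=\ell_2-\ell_1$. This section establishes two theorems.

**Theorem 1.** Let $m=2$, and suppose that
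$$\mu:=n\cdot\frac{\min\{\sqrt{b_1},\sqrt{b_2}\}}{\sqrt{b_1}+\sqrt{b_2}}\ge4.$$
For every universally strategyproof mechanism there is a profile with $OPT\le b_1+b_2$ and $\mathbb E\,\mathrm{SC}\ge\mu\Delta/16$.

**Theorem 2 (♣).** Let $m\ge2$, and suppose that $F:=\lfloor(n-2)/2\rfloor>b_{\max}/g$. For every deterministic, anonymous, strategyproof mechanism there is a profile with $OPT\le b_1+b_2+\Delta$ and $\mathrm{SC}\ge Fg$.

### 3.1 The Order of Load Changes

Fix a deterministic strategyproof mechanism $f$. We place all agents in $[\ell_1,\ell_2]$ and consider profiles at which $f$ uses only facilities 1 and 2. The letter $K$ always denotes the load of facility 1. Define
$$t(x)=|x-\ell_1|-|x-\ell_2|=2x-\ell_1-\ell_2,\qquad \theta(K,K')=\frac{b_2}{n-K'}-\frac{b_1}{K},$$
for integers $1\le K\le n$ and $0\le K'\le n-1$. The function $\theta$ is strictly increasing in each argument.

**Lemma 1 (♣).** Suppose that one agent moves from $x$ to $x'>x$, and that $f$ uses only facilities 1 and 2 at both profiles. She does not switch from facility 2 to facility 1. If the load changes from $K$ to $K'\ne K$, then she switches from facility 1 to facility 2, and $t(x)\le\theta(K,K')\le t(x')$.

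Since $\theta$ takes finitely many values, we can cut $[\ell_1,\ell_2]$ into finitely many closed cells such that the image of each cell under $t$ contains at most one of these values. We now place agents only at endpoints of cells.

A *step* moves one agent one cell to the right, and a *path* is a sequence of steps. A step that changes the load from $K$ to $K'\neq K$ is a *transition* $(K,K')$, and $\theta(K,K')$ is its *threshold*. By Lemma 1, all transitions across the same cell have the same threshold.

**Lemma 2 (♣).** Suppose that $f$ uses only facilities 1 and 2 at all profiles lying coordinatewise between the two ends of a path. If $(K,K')$ and $(K',K'')$ are successive transitions of the path and $K''\ne K$, then
$$\theta(K,K')\le\theta(K',K'').$$

The two transitions may be caused by different agents and separated by many other steps. In particular, the load never decreases in two successive transitions. This is enough for Theorem 2.

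### 3.2 Two Facilities without Anonymity

Theorem 1 needs more. A mechanism could try to follow the demand by alternating downward and upward jumps, making the load wrong only at rare profiles. The next lemma shows that it cannot do so on both sides of the value
$$K^*=\frac{n\sqrt{b_1}}{\sqrt{b_1}+\sqrt{b_2}}.$$

**Lemma 3 (♣).** Let $m=2$. No path visits, in this order, four profiles whose loads satisfy $K_1>K_2\ge K^*\ge K_3>K_4$.

*Proof of Theorem 1.* Note that $\mu=\min\{K^*,n-K^*\}$. Let
$$k_1=n,\qquad k_2=\lfloor(n+K^*)/2\rfloor,\qquad k_3=\lceil K^*/2\rceil,\qquad k_4=0.$$
For $a\in[4]$, let profile $\mathbf x^a$ have the first $k_a$ agents at $\ell_1$ and the others at $\ell_2$. One path visits these four profiles in order, and each has $OPT\le b_1+b_2$.

We have $k_1-k_2\ge\mu/2$ and $k_3-k_4\ge\mu/2$. Moreover, $k_2-K^*$ and $K^*-k_3$ are both at least $\mu/2-1\ge\mu/4$. By Lemma 3, the loads $K_a$ of any deterministic strategyproof mechanism therefore satisfy $|K_a-k_a|\ge\mu/4$ for some $a$.

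At that profile, at least $\mu/4$ agents travel distance $\Delta$. Hence the four social costs sum to at least $\mu\Delta/4$. This remains true in expectation for a distribution over such mechanisms, so one of the four expected costs is at least $\mu\Delta/16$. ∎

## 4 Mechanisms That Are Strategyproof in Expectation

We now prove the two positive results.

**Theorem 3.** For every environment and every $n$, there is a mechanism that is strategyproof in expectation and satisfies, at every profile,
$$\mathbb E\,\mathrm{SC}\le\Big(1+\frac{6D}{g}\Big)OPT+B+mD\Big(67+\frac{4b_{\max}}{g}\Big).$$
Since $OPT\ge b_{\min}$, its ratio is bounded independently of $n$.

**Theorem 4.** For every environment, there are mechanisms that are strategyproof in expectation and have loss $O(\sqrt n\log n)$.

### 4.1 Collecting Surcharges through Equal Shares

**Definition 2 (surcharge).** A mechanism $f$ is *truthful with surcharge $\delta$* if there are functions $z_i:\mathbb R^n\to\mathbb R_{\ge0}$ with $\sum_iz_i(\mathbf x)\le\delta$ at every profile, such that for all $i$, $\mathbf x$ and $\mathbf x'=(x_i',\mathbf x_{-i})$,
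$$\mathbb E\,c(x_i,f(\mathbf x))+z_i(\mathbf x)\le\mathbb E\,c(x_i,f(\mathbf x'))+z_i(\mathbf x').$$

Our model does not permit surcharges, but it can simulate them. Take two facilities and flip a fair coin between them. Send everybody to the winner, except possibly one agent, who goes to the other facility. Whoever is singled out, every agent uses each of the two facilities with probability $1/2$. The choice thus affects expected shares but not expected distances.

**Lemma 4 (♣).** Let $n\ge3$, and let $f$ be truthful with surcharge $\delta>0$. Then there is a mechanism that is strategyproof in expectation and whose expected total detour, at every profile, exceeds that of $f$ by at most $4\delta nD/b_{\max}$.

For a constant ratio, it now suffices to find a good mechanism with total surcharge $O(1/n)$.

### 4.2 A Constant Approximation Ratio

The idea is to count an agent at every facility that she might choose, and to let someone else fill the seat that she declines. The loads then do not depend on her choice.

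The *shortlist* of agent $i$ is
$$S_i=\{j:|x_i-\ell_j|\le d_i+g/2\}.$$
It has one or two elements, because the distances to two facilities on the same side of $x_i$ differ by at least $g$. Call $i$ *undecided* if $|S_i|=2$. In that case $2d_i+g/2\ge g$, so $d_i\ge g/4$. The number $w$ of undecided agents therefore satisfies
$$w\le4\,OPT/g.\tag{2}$$

**Definition 3 (stand-in mechanism).** Let $\nu=\lceil2b_{\max}/g\rceil$ and $T=m\nu+1$, and assume $n\ge2T$.

1. Order the agents uniformly at random. For $0\le u\le n$, let $W_u$ be the number of undecided agents after place $u$, and let $h(u)=u-W_u$.
2. Let $r$ be the largest $u$ with $h(u)\le T$. The first $r$ agents are *stand-ins* and the others are *regular*. Denote the agent in place $r+1$ by $o$.
3. Let $N_j$ be the number of regular agents whose shortlist contains $j$. Give facility $j$ exactly $\nu+N_j$ seats. If this makes $n-1$ seats in total, add one seat at the leftmost facility of $S_o$.
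4. Assign each regular agent $i$ to a facility $j\in S_i$ minimizing $|x_i-\ell_j|+b_j/(\nu+N_j)$, breaking ties to the left.
5. Let the stand-ins, in their order, fill the remaining seats from left to right.

This is well defined. The function $h$ increases by 1 or 2 at each place, with $h(0)\le0$ and $h(n)=n>T$. Hence $r<n$ and $h(r)\in\{T-1,T\}$. Before the adjustment in step 3, the number of seats is
$$m\nu+(n-r)+W_r=n+T-1-h(r)\in\{n-1,n\}.$$
Finally, at most $N_j$ regular agents are assigned to $j$.

A regular agent's report can affect the load at her own facility only by turning $o$ into a stand-in or through the extra seat. Since the order is random, these effects are small on average.

**Lemma 5 (♣).** The stand-in mechanism is truthful with surcharge $16B/n$.

*Proof of Theorem 3.* Suppose that $n\ge2T$. There are $r\le T+w$ stand-ins, each with detour at most $D$. A regular agent has detour at most $g/2\le D/2$ if she is undecided, and zero otherwise. Lemmas 4 and 5 give a mechanism that is strategyproof in expectation, with
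$$\mathbb E\,\mathrm{DT}\le(T+3w/2)D+64mD.$$
If $n<2T$, use a constant mechanism, whose total detour is at most $2TD$. In both cases, the claim follows from (1), (2) and $2T+64m\le m(67+4b_{\max}/g)$. ∎

### 4.3 A Sublinear Loss

If a constant fraction of the agents are undecided, the stand-in mechanism can have linear loss. Our second mechanism instead minimizes the potential function after adding a random number of stand-ins to each facility. Write $\mathcal H_k=1+\frac12+\dots+\frac1k$, with $\mathcal H_0=0$.

**Definition 4 (padded potential mechanism).** Let $\nu=\lceil\sqrt n\ln n\rceil$, and assume $n\ge2m\nu>0$. The first $m\nu$ agents are stand-ins, and the others form the set $A$.

1. Draw $Z_1,\dots,Z_m$ independently and uniformly from $\{1,\dots,\nu\}$.
2. With a fixed tie-breaking rule, choose an assignment $\mathbf s(Z)$ of $A$ minimizing
$$\Phi_Z(\mathbf s)=\sum_{i\in A}|x_i-\ell_{s_i}|+\sum_jb_j\mathcal H_{Z_j+n_j(\mathbf s)}.$$
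Let $k_j(Z)$ be the number of agents of $A$ that it sends to $j$.
3. Send $Z_j$ stand-ins to each facility $j$. Send the remaining stand-ins to a facility with the largest $k_j(Z)$. Neither choice uses the stand-ins' reports.

The VCG price of an agent in $A$ exceeds her share only when she is pivotal for the other agents' assignment. We bound this excess by comparing her with one of the stand-ins, whose random number is rarely pivotal.

**Lemma 6 (♣).** The padded potential mechanism is truthful with surcharge $O\big((\log n)^2/\nu+\nu/n\big)$.

*Proof of Theorem 4.* Comparing $\mathbf s(Z)$ with an assignment to nearest facilities shows that the agents of $A$ have total detour at most $B\mathcal H_n$. The stand-ins have total detour at most $m\nu D$. By Lemmas 4 and 6 and by (1), we obtain a mechanism that is strategyproof in expectation and has loss
$$O\big(\log n+\nu+n(\log n)^2/\nu\big)=O(\sqrt n\log n).$$
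For the finitely many $n$ excluded by Definition 4, use a constant mechanism. ∎

Unlike the ratio, the loss cannot be made independent of $n$.

**Proposition 1 (♣).** In every environment, for all sufficiently large $n$, every mechanism that is strategyproof in expectation has loss at least $(b_{\min}/400)\ln n-B$.

## 5 Conclusions

A large population does not by itself reconcile strategyproofness with efficiency. The best ratio stays linear in $n$ for deterministic anonymous mechanisms and, with two facilities, for all universally strategyproof mechanisms. Under strategyproofness in expectation, every fixed environment admits a constant ratio and, by a different mechanism, a vanishing loss per agent.

Three questions remain. We do not know whether the constant ratio can be made independent of the environment. The optimal loss is only located between $\log n$ and $\sqrt n\log n$. Finally, Theorem 1 is open for $m\ge3$, where agents placed at a third facility might influence the first two loads without affecting their own shares.

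## A Appendix

### A.1 Proof of Lemma 1

The argument is that of properties (P1)–(P3) in [9], and it does not need anonymity.

Suppose that the agent has the same facility at both profiles. If the loads differed, she would strictly prefer, at either position, the outcome in which her facility has more users. This contradicts strategyproofness, so the loads are equal.

Otherwise, let $\lambda_j$ be her share in the outcome where she uses facility $j$. At position $p$, she weakly prefers the outcome with facility 1 exactly when $t(p)\le\lambda_2-\lambda_1$. So the position that receives facility 1 has $t\le\lambda_2-\lambda_1$, and the position that receives facility 2 has $t\ge\lambda_2-\lambda_1$. As $t(x)<t(x')$, the former is $x$ and the latter is $x'$. Then $\lambda_2-\lambda_1=\theta(K,K')$. ∎

### A.2 Proof of Lemma 2

Regard the transitions of a path as a word in a free group, in which $(K',K)$ is the inverse of $(K,K')$. A step that keeps the load contributes the identity. We use the standard fact that deleting adjacent inverse letters, in any order, leads to a unique reduced word [10].

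**Claim.** Within the given range of profiles, the reduced word depends only on the two ends of the path.

Two paths with the same ends are related by swaps of adjacent steps of different agents. It thus suffices to consider one square of profiles. Denote its loads by $K_{00},K_{10},K_{01},K_{11}$, where the indices record which of the two agents has moved. We must show that
$$(K_{00},K_{10})(K_{10},K_{11})=(K_{00},K_{01})(K_{01},K_{11}).$$
This is clear if $K_{10}=K_{01}$, if $K_{00}=K_{11}$, or if both $K_{10}$ and $K_{01}$ belong to $\{K_{00},K_{11}\}$.

Otherwise, by symmetry, we may assume that $K_{00},K_{10},K_{11}$ are distinct and $K_{01}\ne K_{10}$. Opposite sides of the square cross the same cell, so they have equal thresholds whenever both are transitions. We rule out three cases.

**Case 1.** $K_{01}=K_{00}$. Then $\theta(K_{00},K_{10})=\theta(K_{00},K_{11})$, which gives $K_{10}=K_{11}$.

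**Case 2.** $K_{01}=K_{11}$. Then $\theta(K_{00},K_{11})=\theta(K_{10},K_{11})$, which gives $K_{00}=K_{10}$.

**Case 3.** All four loads are distinct. Then $\theta(K_{00},K_{10})=\theta(K_{01},K_{11})$ and $\theta(K_{00},K_{01})=\theta(K_{10},K_{11})$. Subtracting gives
$$\theta(K_{00},K_{10})-\theta(K_{00},K_{01})=\theta(K_{01},K_{11})-\theta(K_{10},K_{11}).$$
The left side has the sign of $K_{10}-K_{01}\neq0$, and the right side has the opposite sign.

This proves the claim.

Now take the part of the path that starts with $(K,K')$ and ends with $(K',K'')$. Since $K''\ne K$, its word is reduced. Rearrange its steps by cell, from left to right. This produces a path with the same ends, and by Lemma 1 its thresholds are nondecreasing. By the claim, $(K,K')(K',K'')$ is obtained from its word by deletions. Hence $\theta(K,K')\le\theta(K',K'')$. ∎

### A.3 Proof of Theorem 2

Place a crowd of $F$ agents at $\ell_1$ and a crowd of $n-2-F\ge F$ agents at $\ell_2$. Let the two remaining agents range over $[\ell_1,\ell_2]$. Every such profile has $OPT\le b_1+b_2+\Delta$. By anonymity, each crowd stays together. If a crowd is ever sent away from its own facility, then $\mathrm{SC}\ge Fg$ and we are done. Suppose that this never happens.

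Each of the two agents can join a crowd by reporting the position of her nearest facility. This gives her cost at most $d_i+b_{\max}/F<d_i+g$. Every facility $j\ge3$ is at distance at least $d_i+g$ from her. Hence only facilities 1 and 2 are used at these profiles.

Start both agents at $\ell_1$, and move them to $\ell_2$ one after the other. The load is initially $F+2$. It is $F+1$ after the first agent arrives, and $F$ after the second. By Lemma 1, each agent causes at most one transition. Lemma 2 then gives $\theta(F+2,F+1)\le\theta(F+1,F)$, contradicting the strict monotonicity of $\theta$. ∎

### A.4 Proof of Lemma 3

Define
$$y(K)=\sqrt{b_2/b_1}\cdot\frac{K}{n-K}\in[0,\infty].$$
This function is strictly increasing, and $y(K^*)=1$. With $1/\infty=0$, direct calculation gives
$$\theta(K,K')=\frac{b_2-b_1}{n}+\frac{\sqrt{b_1b_2}}{n}\Big(y(K')-\frac1{y(K)}\Big).$$

Let $y_0,\dots,y_N$ be the values of $y$ along the path, with consecutive repetitions removed. By Lemma 1, $y_s>0$ for $s<N$, and $y_s<\infty$ for $s>0$. Put $\tau_s=y_{s+1}-1/y_s$. By Lemma 2, for each $s\le N-2$, either $y_{s+2}=y_s$ or $\tau_s\le\tau_{s+1}$. The latter inequality reads
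$$y_{s+2}+\frac1{y_s}\ge y_{s+1}+\frac1{y_{s+1}}.\tag{3}$$
We derive three facts. Each assertion is made only for indices in range.

(i) *If $\tau_s>0$, then $\tau_{s+1}>0$.* This is immediate if $\tau_s\le\tau_{s+1}$. If $y_{s+2}=y_s$, both numbers have the sign of $y_sy_{s+1}-1$.

(ii) *If $y_s>1$ and $\tau_s\le0$, then $y_{s+1}<1$ and $y_{s+2}\ge y_s$.* Indeed, $y_{s+1}\le1/y_s<1$. So the right side of (3) is at least $y_s+1/y_s$, and either alternative gives $y_{s+2}\ge y_s$.

(iii) *If $y_s<1$ and $\tau_{s-1}>0$, then $y_{s-1}>1$ and $y_{s-2}\le y_s$.* Indeed, $y_{s-1}>1/y_s>1$. Thus $y_{s-1}+1/y_{s-1}\ge y_s+1/y_s$. Either $y_{s-2}=y_s$, or (3) at index $s-2$ gives $y_{s-2}\le y_s$.

Suppose now that $p<q\le r<u$ and $y_p>y_q\ge1\ge y_r>y_u$.

If $\tau_p,\dots,\tau_{q-1}$ were all nonpositive, then by (ii) the terms $y_p,\dots,y_q$ would alternate between being at least $y_p$ and being less than 1. This contradicts $1\le y_q<y_p$. So one of these numbers is positive, and by (i), all of $\tau_r,\dots,\tau_{u-1}$ are positive.

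By (iii), the terms $y_u,y_{u-1},\dots,y_r$ then alternate between being at most $y_u$ and being greater than 1. This contradicts $y_u<y_r\le1$. ∎

### A.5 Proof of Lemma 4

Fix two distinct facilities $p$ and $q$, one of which has cost $b_{\max}$. Let $\bar b=(b_p+b_q)/2\ge b_{\max}/2$ and $\varepsilon=4\delta/b_{\max}$. If $\varepsilon\ge1$, a constant mechanism suffices, so assume $\varepsilon<1$.

At a reported profile $\mathbf x$, put
$$\zeta_i=\frac{(1-\varepsilon)z_i(\mathbf x)}{\varepsilon\bar b},\qquad \alpha_0=\frac{n-2}{n-1}-\sum_i\zeta_i,\qquad \alpha_i=\frac{(n-1)\zeta_i+\alpha_0/n}{n-2}.$$
Since $\sum_i\zeta_i\le1/2$ and $n\ge3$, all these numbers are nonnegative. Summing over the agents gives $\sum_{i=1}^n\alpha_i=1-\alpha_0$.

Consider the following lottery. Single out agent $i$ with probability $\alpha_i$, and nobody with probability $\alpha_0$. Independently, choose $p$ or $q$ by a fair coin. The agent singled out, if any, goes to the facility not chosen, and all others go to the chosen one. Every agent uses each of $p$ and $q$ with probability $1/2$. The expected share of agent $i$ is
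$$\bar b\Big(\alpha_i+\frac{1-\alpha_0-\alpha_i}{n-1}+\frac{\alpha_0}{n}\Big)=\bar b\Big(\frac1{n-1}+\zeta_i\Big).$$

The new mechanism runs this lottery with probability $\varepsilon$, and runs $f$ otherwise. If agent $i$ is at $x_i$ and the reported profile is $\mathbf x'$, her expected cost is
$$(1-\varepsilon)\Big(\mathbb E\,c(x_i,f(\mathbf x'))+z_i(\mathbf x')\Big)+\varepsilon\Big(\frac{|x_i-\ell_p|+|x_i-\ell_q|}{2}+\frac{\bar b}{n-1}\Big).$$
A truthful report minimizes the first term, and the second does not depend on any report. The lottery adds at most $\varepsilon nD$ to the expected total detour. ∎

### A.6 Proof of Lemma 5

We first fix the order and define surcharges that make the mechanism truthful for this order. We then bound their expectation.

**Stand-ins.** The agent in place $u$ is a stand-in exactly when $h(u)\le T$. Her report does not affect $h(v)$ for any $v\ge u$, so she cannot change her role. If she is a stand-in, she cannot change $r$ either, and hence has no effect on the assignment. Her surcharge is zero.

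**Regular agents.** For a regular agent $i$, let $r^i$ be the value that $r$ would take if she reported an undecided position. For every facility $j$, put
$$L^i_j=\nu+1+\big|\{i'\ne i:\ i'\text{ comes after place }r^i\text{ and }j\in S_{i'}\}\big|.$$
These numbers do not depend on her report.

If her report is undecided, then $r^i=r$, and $L_j^i=\nu+N_j$ for $j\in S_i$. Otherwise, reporting an undecided position would lower each value of $h$ by at most one, so $r^i\in\{r,r+1\}$. For $j\in S_i$, we then have $L^i_j=\nu+N_j$, except that $L^i_j=\nu+N_j-1$ if $r^i=r+1$ and $j\in S_o$.

The actual load $n_j$ is $\nu+N_j$, plus possibly one if $j\in S_o$. Consequently, for every $j\in S_i$,
$$N_j\le L^i_j\le n_j\le L^i_j+2,\qquad\text{and}\qquad L^i_j=n_j\ \text{ if } j\notin S_o.\tag{4}$$

If $i$ is assigned to $j$, give her the surcharge $b_j/L^i_j-b_j/n_j\ge0$. Whatever she reports, her cost plus surcharge is then
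$$|x_i-\ell_j|+b_j/L^i_j,$$
where $j$ is the facility she receives. Since $0<b_j/L^i_j<g/2$, the minimum of this expression over all facilities is attained in her true shortlist. A truthful report attains it: either that shortlist is a singleton, or she is undecided and step 4 minimizes exactly this expression.

**The total surcharge.** By (4), only users of facilities $j\in S_o$ are charged, and each pays at most $2b_j/(N_jn_j)$. The total is therefore at most $2\sum_{j\in S_o}b_j/N_j$.

For $0\le u<n$, let $N_j(u)$ count the agents after place $u$ whose shortlist contains $j$. Let $X_u$ be the sum of $b_j/N_j(u)$ over the shortlist of the agent in place $u+1$. The total surcharge is then at most $2X_r$.

Condition on the *set* of agents after place $u$. The agent in place $u+1$ is uniform in this set, so the conditional expectation of $X_u$ is at most $B/(n-u)$.

The same set determines the event $E_u=\{h(u)\in\{T-1,T\}\}$. On this event, $u-(n-u)\le T$, and hence $n-u\ge(n-T)/2\ge n/4$. The event $E_r$ always holds. Since $h$ is strictly increasing, at most two of the events hold at once. Therefore
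$$\mathbb E\,X_r\le\sum_{u<n}\mathbb E\big[X_u\mathbf 1_{E_u}\big]\le\frac{4B}{n}\sum_{u<n}\Pr[E_u]\le\frac{8B}{n}.$$
Taking $z_i(\mathbf x)$ to be the surcharge of $i$ averaged over the order proves the lemma. ∎

### A.7 Proof of Lemma 6

Fix $Z$. Let $V(Z)=\min\Phi_Z$, and let $V_{-i}(Z)$ be the corresponding minimum over assignments of $A\setminus\{i\}$. If $i\in A$ is assigned to $j$, her VCG price is
$$p_i=V(Z)-V_{-i}(Z)-|x_i-\ell_j|.$$
Suppose that she pays $p_i$ instead of her share. Under any report, her true distance plus her price equals $\Phi_Z$, evaluated at the chosen assignment with her true position, minus $V_{-i}(Z)$. A truthful report minimizes this. Stand-ins have no influence, and we do not charge them.

It remains to show that each $p_i$ is at least the share of $i$, and to bound the total excess. We first ignore the remaining stand-ins of step 3. Write $k_j=k_j(Z)$, and let
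$$\sigma_i=p_i-\frac{b_j}{Z_j+k_j}.$$
Deleting $i$ from $\mathbf s(Z)$ gives $V_{-i}(Z)\le V(Z)-|x_i-\ell_j|-b_j/(Z_j+k_j)$. Hence $\sigma_i\ge0$.

**First bound.** Let $Z'$ be $Z$ with $Z_j$ lowered by one, and let $k_j'=k_j(Z')$. The definitions of $\Phi$, $V$ and $k_j$ also make sense when a coordinate is zero. For every assignment $\mathbf s$ of $A$, we have $\Phi_Z(\mathbf s)-\Phi_{Z'}(\mathbf s)=b_j/(Z_j+n_j(\mathbf s))$. Applying this to the two minimizers gives
$$\frac{b_j}{Z_j+k_j}\le V(Z)-V(Z')\le\frac{b_j}{Z_j+k_j'}.$$
In particular, $\rho_j:=(1+k_j)/(1+k_j')\ge1$.

Replacing one stand-in at $j$ by agent $i$ shows that $V(Z')\le V_{-i}(Z)+|x_i-\ell_j|$. So every $i\in A$ assigned to $j$ has $p_i\le V(Z)-V(Z')\le b_j/(Z_j+k_j')$. Since $Z_j\ge1$, summing gives
$$\sum_{i\in A}\sigma_i\le\sum_jk_jb_j\Big(\frac1{Z_j+k_j'}-\frac1{Z_j+k_j}\Big)\le\sum_jb_j(\rho_j-1).\tag{5}$$

**Second bound.** We claim that
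$$\sum_{i\in A}\sigma_i\le\Gamma:=2m^2B(1+\mathcal H_n).\tag{6}$$
Let $v_i=V(Z)-V_{-i}(Z)-d_i$, so that $v_i\ge p_i\ge\sigma_i\ge0$. Let
$$J_i=\{j:|x_i-\ell_j|\le d_i+v_i/2\}.$$
Each $J_i$ is a nonempty interval of indices. Grouping the agents by $J_i$ thus creates at most $m^2$ groups.

Fix a group with common set $J$. Let $a$ be a member with the largest $v_a$, and let $\mathbf s^*$ attain $V_{-a}(Z)$. Adding $a$ to a facility $j\in J$ in $\mathbf s^*$ shows that
$$v_a\le\frac{v_a}2+\frac{b_j}{n_j(\mathbf s^*)+1},\qquad\text{that is,}\qquad (n_j(\mathbf s^*)+1)\,v_a\le2b_j.$$
Hence $a$ and the members whom $\mathbf s^*$ assigns to facilities in $J$ contribute at most $2B$ to $\sum_iv_i$.

Every other member $i$ has detour more than $v_i/2$ in $\mathbf s^*$. The total detour of $\mathbf s^*$ is at most $B\mathcal H_n$, since otherwise an assignment to nearest facilities would have smaller potential. These members therefore contribute at most $2B\mathcal H_n$. Summing over the groups proves (6).

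**Averaging.** We have $\Gamma\ge b_{\max}$, and $\min\{1,\rho-1\}\le\log_2\rho$ for $\rho\ge1$. Thus (5) and (6) give
$$\sum_{i\in A}\sigma_i\le\Gamma\sum_j\log_2\rho_j.$$
Fix all coordinates of $Z$ except $Z_j$. The product of $\rho_j$ over $Z_j=1,\dots,\nu$ telescopes, and is at most $1+|A|\le n$. Hence
$$\mathbb E\sum_{i\in A}\sigma_i\le\frac{m\Gamma\log_2n}{\nu}=O\Big(\frac{(\log n)^2}{\nu}\Big).$$

Finally, the $\lambda\le m\nu$ remaining stand-ins join a facility $j$ with $k_j\ge|A|/m\ge n/(2m)$. They only lower its shares, so the excess of each price over the share stays nonnegative. The total excess grows by
$$k_jb_j\Big(\frac1{Z_j+k_j}-\frac1{Z_j+k_j+\lambda}\Big)\le\frac{b_j\lambda}{k_j}\le\frac{2m^2\nu b_{\max}}{n}.$$
Let $z_i(\mathbf x)$ be the expected excess of $p_i$ over the actual share of $i$. These surcharges satisfy Definition 2 with the stated bound. ∎

### A.8 Proof of Proposition 1

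Place the agents in $[\ell_1,\ell_2]$, and describe agent $i$ by $t_i=t(x_i)\in[-\Delta,\Delta]$. Her cost equals
$$(x_i-\ell_1)-t_i\mathbf 1[s_i\ge2]+\pi_i,$$
where $\pi_i$ is her share plus $\max\{0,\ell_{s_i}-\ell_2\}$. Note that $\sum_i\pi_i\le B+\mathrm{DT}$.

Let $\gamma=b_{\min}/4$, and let $n$ be large. Draw the $t_i$ independently, with density $\gamma/(nt^2)$ on $[n^{-1/2},n^{-1/4}]$ and the remaining mass at $-\Delta$. Call an agent *positive* if $t_i>0$. This has probability $\eta\le\gamma n^{-1/2}$.

Suppose that the loss is less than $(\gamma/100)\ln n-B$. Since $\mathrm{SC}\ge\sum_id_i+\mathrm{DT}$, (1) gives $\mathbb E\,\mathrm{DT}\le(\gamma/100)\ln n$. We derive two incompatible bounds on the positive agents' shares.

**They pay little.** Let $q_i(t)$ be the probability that $s_i\ge2$ given $t_i=t$, and let $\pi_i(t)$ be the conditional expectation of $\pi_i$. By Myerson's characterization of truthful single-parameter rules [11], $q_i$ is nondecreasing and, for $t\ge0$,
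$$\pi_i(t)=\pi_i(0)+tq_i(t)-\int_0^tq_i(v)\,dv.$$
Thus $\pi_i(t)-\pi_i(0)$ is the payment under a mixture of posted prices, with total weight at most one. A posted price $v>0$ collects at most $v\Pr[t_i\ge v]\le\gamma/n$ in expectation.

Moreover, $\pi_i(0)\le\pi_i(-\Delta)$, because an agent with $t_i=0$ could report $\ell_1$. We also have $(1-\eta)\sum_i\pi_i(-\Delta)\le B+\mathbb E\,\mathrm{DT}=O(\log n)$. The expected total share of the positive agents is therefore at most
$$\gamma+\eta\sum_i\pi_i(-\Delta)=\gamma+o(1).$$

**They pay much.** The sum of the positive $t_i$ has mean $(\gamma/4)\ln n$ and variance at most $\gamma n^{-1/4}$. By the inequalities of Chebyshev and Markov, with probability at least $0.9-o(1)$ this sum is at least $(\gamma/5)\ln n$ and also $\mathrm{DT}\le(\gamma/10)\ln n$. Consider this event.

A positive agent at facility 1 has detour $t_i\le n^{-1/4}$. So at least $(\gamma/10)n^{1/4}\ln n$ positive agents use facilities $j\ge2$. Any other agent who uses such a facility has detour at least $\Delta$, so there are only $O(\log n)$ of them.

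At some facility, a $1-o(1)$ fraction of the users are therefore positive, and together they pay at least $(1-o(1))b_{\min}$. The expected total share of the positive agents is thus at least $(0.9-o(1))b_{\min}$. For large $n$ this exceeds $\gamma+o(1)$, a contradiction. ∎
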